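\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Bethe Lower Bound\\ for Real Stable Factor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bethe approximation is the variational estimate of the partition function that underlies belief propagation. In general it can err in either direction. Straszak and Vishnoi proved that it is a lower bound for every bipartite normal factor graph whose local polynomials are real stable. Their proof builds on work of Anari and Oveis Gharan. It shows that stability survives the contraction of edges, converts stability into a correlation inequality, and converts that inequality into a bound for each edge.

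Here we give a self-contained proof in which these three steps are replaced by one observation about the ratio of two quadratic polynomials. The observation bounds the contraction of an edge from below even when the coefficients are complex. Since a lower bound on a modulus also rules out zeros, the bound supplies its own hypothesis for the next edge. No theorem on stable polynomials is used.
\end{abstract}

\section{Introduction}

Many counting problems ask for the partition function of a factor graph, which is a sum over all configurations of a product of local weights. As the sum is usually intractable, it is often replaced by the Bethe approximation, an optimization problem over local marginals whose stationary points correspond to fixed points of belief propagation~\cite{YFW05}. It is then useful to know on which side of the true value the estimate falls.

The estimate is a lower bound for permanents~\cite{Schrijver98,Gurvits11} and for log-supermodular models~\cite{Ruozzi12}. Straszak and Vishnoi~\cite{SV17} extended the first of these results to all bipartite normal factor graphs with real stable local polynomials. Their argument eliminates the edges one at a time and runs two inductions. A qualitative one, over the complex numbers, keeps track of where the zeros are. A quantitative one, over the positive reals, keeps track of the bound. A correlation inequality carries information from the first to the second.

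We prove the same theorem with one induction. We show that if a multilinear form with \emph{complex} coefficients has no zeros on a product of closed half-planes, then its contraction along all edges is at least as large, in modulus, as its value at a suitable positive point. In particular the contraction is nonzero, and this is all that the inductive step needs. The case of one edge follows from the intermediate value theorem. An explicit perturbation and Jensen's inequality then give the Bethe bound.

\section{Factor Graphs and Bethe Approximation}

\subsection{Factor Graphs}

A \emph{normal factor graph} $G=(F,E,\{g_a\}_{a\in F})$ is a finite graph, with parallel edges allowed, in which each vertex (or \emph{factor}) $a$ carries a function $g_a:\{0,1\}^{\partial a}\to\R_{\ge0}$. Here $\partial a$ is the set of edges at $a$, and we take $E=\{1,\dots,m\}$. The \emph{partition function} and the \emph{local polynomials} are
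\[
Z(G):=\sum_{\sigma\in\{0,1\}^E}\ \prod_{a\in F}g_a(\sigma_{\partial a}),
\qquad
h_a(x):=\sum_{c\in\{0,1\}^{\partial a}}g_a(c)\prod_{e\in\partial a}x_e^{c_e}.
\]
We call $G$ \emph{bipartite} if $F$ is the disjoint union of sets $L$ and $R$ such that every edge has one end in each. A real polynomial is \emph{real stable} if it is nonzero whenever all of its variables have positive imaginary part.

\subsection{Bethe Approximation}

Let $\Gamma(G)$ consist of the pairs $(\alpha,\beta)$ in which $\beta\in[0,1]^E$ and each $\alpha_a$ is a probability distribution on $\{0,1\}^{\partial a}$ with $\sum_c\alpha_a(c)\,c_e=\beta_e$ for all $e\in\partial a$. The \emph{Bethe partition function} is
\begin{equation}\label{eq:bethe}
Z_B(G):=\sup_{(\alpha,\beta)\in\Gamma(G)}W(\alpha)\prod_{e\in E}\beta_e^{\beta_e}(1-\beta_e)^{1-\beta_e},
\end{equation}
where $0^0=1$ and
\[
W(\alpha):=\prod_{a\in F}W_a(\alpha_a),
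\qquad
W_a(\alpha_a):=\prod_{c:\,\alpha_a(c)>0}\left(\frac{g_a(c)}{\alpha_a(c)}\right)^{\alpha_a(c)}.
\]
This is the exponential of the usual entropy formulation, which is the definition used in~\cite{SV17}.

\subsection{Related Work}\label{sec:related}

The closest earlier work is that of Anari and Oveis Gharan~\cite{AO17}, who bound the inner product of two multi-affine real stable polynomials from below. The proof in~\cite{SV17} adapts their argument, and this is the simplest route to the full theorem that we know of. It follows Gurvits's strategy of eliminating variables in turn~\cite{Gurvits08}, and it has four ingredients.
\begin{enumerate}
\item[(i)] The operator $1-\partial_x\partial_y$ preserves real stability. In~\cite{AO17} this is derived from a theorem of Borcea and Br\"and\'en~\cite{BB10}.
\item[(ii)] Substituting real numbers for variables preserves real stability or gives zero. This is usually deduced from Hurwitz's theorem.
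\item[(iii)] Consequently, the polynomial $A+Bx+Cy+Dxy$ that arises at each edge satisfies $BC\le AD$, by Br\"and\'en's criterion~\cite{Branden07}.
\item[(iv)] For nonnegative coefficients with $BC\le AD$, a two-variable optimization bounds $A+D$ from below.
\end{enumerate}
Chertkov, Chernyak and Maximov~\cite{CCM18} recast this scheme in terms of gauge transformations and edge contractions. Gurvits and Leake~\cite{GL18} build a theory of capacity preserving operators on the inequality of~\cite{AO17}, and Anari~\cite{Anari26} has recently applied that inequality to the approximation of permanents. Csikv\'ari and Schweitzer~\cite{CS20} give an elementary account of the special case of orientations with prescribed in-degrees, also by way of stability preserving operations.

Several pieces of our proof are known. The fact that contraction preserves the absence of zeros goes back to Grace's apolarity theorem and to Asano~\cite{Asano70}; see~\cite{BB09} for multivariate apolarity and~\cite{WBGL26} for a formulation with tensors. The identity~\eqref{eq:PQ} below is, up to normalization, the one-edge identity behind the loop calculus of Chertkov and Chernyak~\cite{CC06}. The monotonicity of the argument of a polynomial whose roots lie in a half-plane is familiar from the Hermite--Biehler theorem. Our use of Jensen's inequality is standard; see~\cite[Fact~2.18]{AO17} and~\cite[Lemma~5]{Anari26}. What we have not seen elsewhere is the quantitative bound for complex coefficients in Lemma~\ref{lem:edge}, and its use to merge the two inductions.

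\section{Our Contribution}

\subsection{A Trace Inequality for Multilinear Forms}

We work in homogeneous coordinates, so that the point at infinity needs no separate treatment. For a vector $y=(y(0),y(1))\in\C^2$ put
\[
\omega(y):=\im\big(\overline{y(0)}\,y(1)\big).
\]
A nonzero vector $y$ is \emph{upper} if $\omega(y)\ge0$ and \emph{lower} if $\omega(y)\le 0$. Thus $y$ is upper when $y(1)/y(0)$ is infinite or lies in the closed upper half-plane. A nonzero real vector is both upper and lower.

\begin{definition}
A \emph{form on $m$ edges} is a function of vectors $u_1,\dots,u_m,v_1,\dots,v_m\in\C^2$ of the shape
\[
f(u,v)=\sum_{\sigma,\tau\in\{0,1\}^m}f_{\sigma,\tau}\prod_{e=1}^m u_e(\sigma_e)\,v_e(\tau_e),
\qquad f_{\sigma,\tau}\in\C .
\]
Its \emph{trace} is $\tr f:=\sum_\sigma f_{\sigma,\sigma}$. The form is \emph{zero-free} if $f(u,v)\ne0$ whenever all $u_e$ are upper and all $v_e$ are lower.
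\end{definition}

\begin{definition}
A \emph{splitting} of $p\in(0,1)^m$ is a point $(u,v)$ with positive real entries such that $u_e(0)v_e(0)=1-p_e$ and $u_e(1)v_e(1)=p_e$ for every $e$.
\end{definition}

\begin{theorem}[\textbf{Trace Inequality}]\label{thm:trace}
If $f$ is a zero-free form on $m$ edges, then every $p\in(0,1)^m$ has a splitting $(u,v)$ with
\[
0<|f(u,v)|\le|\tr f|.
\]
\end{theorem}

The first inequality holds at every splitting, because positive vectors are both upper and lower. The second is proved in Section~\ref{sec:trace}.

\subsection{Lower Bound on the Partition Function}

In Section~\ref{sec:bound} we deduce the main theorem of~\cite{SV17}.

\begin{theorem}[\textbf{Straszak--Vishnoi}]\label{thm:main}
If $G$ is a bipartite normal factor graph and every local polynomial $h_a$ is real stable, then $Z_B(G)\le Z(G)$.
\end{theorem}

The local functions may take the value zero, the polynomials need not be homogeneous, and we do not assume that $Z(G)>0$. Some authors also count the zero polynomial as real stable. If some $h_a$ is zero, then both sides of the inequality vanish.

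\subsection{Discussion}

Lemma~\ref{lem:edge} alone does the work of ingredients (i), (iii) and (iv) of Section~\ref{sec:related}. Ingredient (iv) applies only to nonnegative coefficients, so it says nothing when the variables of the other edges are complex. This is why the earlier proofs must control the zeros by a separate argument, even if one proves the required cases of (i) and (iii) by hand. Our lemma applies to those complex values as well.

Ingredient (ii) becomes automatic, since closed half-planes contain the real points. In exchange, the form attached to $G$ has to be perturbed once to make it zero-free. The perturbation is an explicit linear substitution, and one identity verifies its properties. Finally, we work directly from~\eqref{eq:bethe}, so the reformulation of $Z_B(G)$ by convex duality in~\cite{SV17} is not needed.

\section{Proof of the Trace Inequality}\label{sec:trace}

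\subsection{One Edge}

We write the trace as a sum of two terms that depend on a parameter $x>0$, and choose $x$ so that the two terms point in the same direction in $\C$.

\begin{lemma}\label{lem:edge}
Theorem~\ref{thm:trace} holds for $m=1$.
\end{lemma}

\begin{proof}
Write $f(u,v)=A\,u(0)v(0)+B\,u(1)v(0)+C\,u(0)v(1)+D\,u(1)v(1)$ and $q=1-p$. Consider
\begin{align*}
P(x)&:=f\big((1,x),(qx,p)\big)=qBx^2+(qA+pD)x+pC,\\
Q(x)&:=f\big((p,-qx),(x,-1)\big)=-qBx^2+(pA+qD)x-pC,
\end{align*}
which satisfy
\begin{equation}\label{eq:PQ}
P(x)+Q(x)=x\tr f .
\end{equation}
The values of $\omega$ at the four vectors above are $\im x$, $-pq\im x$, $-pq\im x$ and $\im x$, respectively. Since $f$ is zero-free, $P$ has no root with $\im x\ge0$, $Q$ has no root with $\im x\le0$, and $B=f((0,1),(1,0))\neq0$. Hence
\[
\rho(x):=-\frac{Q(x)}{P(x)}=\frac{(x-\mu_1)(x-\mu_2)}{(x-\lambda_1)(x-\lambda_2)},
\qquad \im\mu_j>0>\im\lambda_j .
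\]
As $x$ runs from $0$ to $+\infty$, the argument of each $x-\mu_j$ strictly increases and the argument of each $x-\lambda_j$ strictly decreases. So the argument of $\rho(x)$ strictly increases. But $\rho(0)=1$ by~\eqref{eq:PQ}, and $\rho(x)\to1$ as $x\to\infty$. Therefore $\rho$ makes at least one full turn around the origin, and $\rho(x)$ is a negative real number for some $x>0$.

At this $x$, the number $Q(x)$ is a positive multiple of $P(x)$, so~\eqref{eq:PQ} gives $|P(x)|\le x|\tr f|$. The vectors $u=(1,x)$ and $v=(q,p/x)$ form a splitting of $p$, and $f(u,v)=P(x)/x$.
\end{proof}

\subsection{All Edges}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
We use induction on $m$. For $m=0$ the form is a nonzero constant, equal to its trace. Let $m\ge1$. For $y,z\in\C^2$ let $f^{y,z}$ be the form on $m-1$ edges obtained by fixing $u_m=y$ and $v_m=z$. Then $\phi(y,z):=\tr f^{y,z}$ is a form on one edge, and $\tr\phi=\tr f$.

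If $y$ is upper and $z$ is lower, then $f^{y,z}$ is zero-free. By induction, there is a splitting $(u',v')$ of $(p_1,\dots,p_{m-1})$, depending on $y$ and $z$, with
\begin{equation}\label{eq:ind}
0<|f^{y,z}(u',v')|\le|\phi(y,z)|.
\end{equation}
In particular $\phi$ is zero-free. Lemma~\ref{lem:edge} now gives a splitting $(y,z)$ of $p_m$ with $|\phi(y,z)|\le|\tr f|$. Applying~\eqref{eq:ind} to this pair completes the proof.
\end{proof}

\section{Proof of the Lower Bound}\label{sec:bound}

\subsection{The Partition Function as a Trace}

Let $G$ be as in Theorem~\ref{thm:main}, with bipartition $F=L\cup R$. Define
\[
\widetilde h_a(u):=\sum_{c\in\{0,1\}^{\partial a}}g_a(c)\prod_{e\in\partial a}u_e(c_e),
\qquad
\ell(u):=\prod_{a\in L}\widetilde h_a(u),
\qquad
r(v):=\prod_{a\in R}\widetilde h_a(v).
\]
Every edge has exactly one end on each side, so $f(u,v):=\ell(u)r(v)$ is a form on $m$ edges. Its coefficients are $f_{\sigma,\tau}=\prod_{a\in L}g_a(\sigma_{\partial a})\prod_{a\in R}g_a(\tau_{\partial a})$, and thus $\tr f=Z(G)$. The next lemma, proved in Section~\ref{sec:perturb}, is the only place where real stability enters.

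\begin{lemma}\label{lem:perturb}
There are zero-free forms $f_\eps$, for $\eps>0$, such that $f_\eps\to f$ coefficientwise as $\eps\to0$, and $|f_\eps(u,v)|\ge|f(u,v)|$ at every point with positive real entries.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $(\alpha,\beta)\in\Gamma(G)$ and $p\in(0,1)^m$. For $u$ with positive entries, Jensen's inequality for the logarithm, with weights $\alpha_a(c)$, gives
\[
\widetilde h_a(u)\ \ge\prod_{c:\,\alpha_a(c)>0}\Big(\frac{g_a(c)}{\alpha_a(c)}\prod_{e\in\partial a}u_e(c_e)\Big)^{\alpha_a(c)}
=\ W_a(\alpha_a)\prod_{e\in\partial a}u_e(1)^{\beta_e}u_e(0)^{1-\beta_e}.
\]
Multiply these bounds over all factors, with $v$ in place of $u$ for $a\in R$. At every splitting $(u,v)$ of $p$ we obtain
\begin{equation}\label{eq:jensen}
f(u,v)\ \ge\ W(\alpha)\prod_{e\in E}p_e^{\beta_e}(1-p_e)^{1-\beta_e}.
\end{equation}
At the splitting that Theorem~\ref{thm:trace} provides for $f_\eps$, it follows that
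\[
|\tr f_\eps|\ \ge\ |f_\eps(u,v)|\ \ge\ f(u,v)\ \ge\ W(\alpha)\prod_{e\in E}p_e^{\beta_e}(1-p_e)^{1-\beta_e}.
\]
The right-hand side does not depend on $\eps$, and the left-hand side tends to $Z(G)$ as $\eps\to0$. Now let $p\to\beta$ and take the supremum over $(\alpha,\beta)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:perturb}}\label{sec:perturb}

\begin{proof}
If $\omega(u_e)>0$ for all $e$, then $u_e(0)\ne0$ and the ratios $x_e=u_e(1)/u_e(0)$ have positive imaginary parts. Hence $\widetilde h_a(u)=h_a(x)\prod_{e\in\partial a}u_e(0)\neq0$. By complex conjugation, $\widetilde h_a(u)\ne0$ also when $\omega(u_e)<0$ for all $e$. So $\ell$ and $r$ are nonzero in both cases.

For $s\in\C$ and $y\in\C^2$ let $T_sy:=\big(y(0)-s\,y(1),\ y(1)+s\,y(0)\big)$. Expanding the definition of $\omega$ gives
\begin{equation}\label{eq:omega}
\omega(T_sy)=(1+|s|^2)\,\omega(y)+\big(|y(0)|^2+|y(1)|^2\big)\im s .
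\end{equation}
Let $T_s$ act on each vector of a tuple, and put
\[
f_\eps(u,v):=\ell(T_{i\eps}u)\;r(T_{-i\eps}v).
\]
By~\eqref{eq:omega}, $\omega(T_{i\eps}y)>0$ for upper $y$ and $\omega(T_{-i\eps}y)<0$ for lower $y$. Thus $f_\eps$ is zero-free. It tends to $f$ because $T_0$ is the identity.

If $u$ has positive entries, then $\omega(u_e)=0$, so every $\omega(T_su_e)$ has the sign of $\im s$. The polynomial $s\mapsto\ell(T_su)$ therefore has no non-real roots, and it equals $\kappa\prod_j(s-s_j)$ with all $s_j$ real. Since $|{\pm i\eps}-s_j|\ge|s_j|$, we get $|\ell(T_{i\eps}u)|\ge|\ell(u)|$. In the same way $|r(T_{-i\eps}v)|\ge|r(v)|$ for positive $v$.
\end{proof}

\begin{remark}
Straszak and Vishnoi also state their bound under an intermediate hypothesis, Iterated Positive Correlation, which postulates the inequalities in ingredient (iii). Our proof bypasses this hypothesis. For completeness, here is their conditional argument in our notation. The hypothesis says that $BC\le AD$ for the form on edge $k$ that is obtained from $f$ by taking the trace over the earlier edges and fixing positive vectors on the later ones. The infimum of this form over splittings of $p=p_k$, with $q=1-p$, is
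\[
\inf_{x>0}\big(qA+pD+qBx+pC/x\big)=qA+pD+2\sqrt{pqBC}\le A+D,
\]
since $2\sqrt{pqAD}\le pA+qD$. Treating the edges in the order $m,\dots,1$ shows that the infimum of $f$ over splittings is at most $Z(G)$, and~\eqref{eq:jensen} concludes as before.
\end{remark}

\appendix

\section{Example (Permanent)}

Let $M$ be a nonnegative $n\times n$ matrix with no zero row. On the complete bipartite graph between rows and columns, give row $j$ the local polynomial $\sum_kM_{jk}x_{jk}$ and column $k$ the local polynomial $\sum_jx_{jk}$. Each of these has positive imaginary part when its variables do, so it is real stable. Only perfect matchings contribute to the partition function, and $Z(G)=\operatorname{Per}(M)$.

A doubly stochastic matrix $\beta$ determines a point of $\Gamma(G)$, with the rows and columns of $\beta$ serving as the distributions $\alpha_a$. At this point $W(\alpha)=\prod_{j,k}M_{jk}^{\beta_{jk}}\big/\beta_{jk}^{2\beta_{jk}}$. Theorem~\ref{thm:main} thus gives
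\[
\operatorname{Per}(M)\ \ge\ \prod_{j,k}\frac{M_{jk}^{\beta_{jk}}\,(1-\beta_{jk})^{1-\beta_{jk}}}{\beta_{jk}^{\beta_{jk}}},
\]
which is Gurvits's form~\cite{Gurvits11} of Schrijver's inequality~\cite{Schrijver98}.

\end{document}
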